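\documentclass{article}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the smallest singular value bound\\
for signed random combinatorial matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For even $n$, form an $n\times n$ matrix $M_n$ by drawing each row independently and uniformly from the vectors in $\{-1,0,1\}^n$ that have $n/2$ non-zero coordinates. We give a short, self-contained proof of K.~Yu's theorem that, for large $n$ and all $\varepsilon\ge0$,
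\[
\PP\bigl(s_n(M_n)\le\varepsilon n^{-1/2}\bigr)\le C\varepsilon+e^{-cn}.
\]
The proof considers a shortest integer vector that is almost annihilated by $n-1$ rows. Minimality makes this vector arithmetically unstructured, and a union bound over integer points then excludes it. The combinatorial least common denominator and the decompositions of the sphere are not needed, and a net is used only in the textbook bound for the operator norm.
\end{abstract}

\section{Introduction and Main Results}\label{sec:intro}

The extreme singular values of a real $n\times n$ matrix $A_n$ are
\[
s_1(A_n)=\max_{\|x\|_2=1}\|A_nx\|_2,\qquad s_n(A_n)=\min_{\|x\|_2=1}\|A_nx\|_2 ,
\]
and their ratio is its condition number. For the usual centered random models a few lines show that $s_1(A_n)=O(\sqrt n)$ with high probability. The difficulty lies in bounding $s_n(A_n)$ from below.

Edelman \cite{Edelman} showed that $s_n(A_n)$ has order $n^{-1/2}$ for Gaussian matrices. For discrete entries one must control vectors with arithmetic structure, which Tao and Vu \cite{TV} did by inverse Littlewood--Offord theorems. Rudelson and Vershynin \cite{RV08} measured this structure by the least common denominator (LCD). For i.i.d.\ centered sub-Gaussian entries of variance one they obtained
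\begin{equation}\label{eq:RV}
\PP\bigl(s_n(A_n)\le\varepsilon n^{-1/2}\bigr)\le C\varepsilon+e^{-cn},\qquad\varepsilon\ge0 .
\end{equation}
Tikhomirov \cite{Tikhomirov} later found the sharp exponential rate for sign matrices.

A basic model with dependent entries is the matrix $Q_n$ whose rows are independent uniform $\{0,1\}$-vectors with $n/2$ ones. Ferber, Jain, Luh and Samotij \cite{FJLS} bounded its singularity probability by $\exp(-n^c)$, and Jain \cite{Jain} proved a corresponding bound for $s_n(Q_n)$. Tran \cite{Tran} reached an estimate of the form \eqref{eq:RV} by introducing a combinatorial LCD (CLCD). Jain, Sah and Sawhney then determined the sharp rate for $Q_n$ \cite{JSS21} and treated dense regular digraphs \cite{JSS22}.

Cook \cite{Cook} studied regular digraphs with random signs on the edges; see \cite{LSYY} for recent work on that model, which uses the ordinary LCD together with nets. We consider the signed version of $Q_n$. Throughout, $n$ is even and
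\[
M_n=Q_n\circ\Xi ,
\]
where $\circ$ is the entrywise product and $\Xi$ is a matrix of independent uniform signs, independent of $Q_n$. The rows $R_1,\dots,R_n$ of $M_n$ are thus independent, and each is uniform among the vectors in $\{-1,0,1\}^n$ with $n/2$ non-zero coordinates. Yu \cite{Yu} established \eqref{eq:RV} for $M_n$, and Shi, Song, Yu and Yu \cite{SSYY} showed that the scale $n^{-1/2}$ is the correct one. Our purpose is to give a simpler proof of Yu's theorem.

\begin{theorem}[{\cite[Theorem 1.1]{Yu}}]\label{thm:main}
There are absolute constants $C,c>0$ such that, whenever $n$ is even and sufficiently large and $\varepsilon\ge0$,
\[
\PP\bigl(s_n(M_n)\le\varepsilon n^{-1/2}\bigr)\le C\varepsilon+e^{-cn}.
\]
\end{theorem}

\begin{remark}
The only earlier proof we know is the one in \cite{Yu}. It splits the sphere in two different ways and builds nets for almost-constant vectors, for compressible vectors and for the level sets of the CLCD. It also imports Tran's small ball theorem for permutation statistics (which rests on an inequality of Roos \cite{Roos}), Tran's lower bound and stability lemmas for the CLCD, and the random rounding theorem of Livshyts \cite{Livshyts}. We use none of these. The only results we quote are Hoeffding's inequality and the volumetric bound for a net of the sphere, both in Lemma~\ref{lem:norm}.
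\end{remark}

As in \cite{RV08,Yu}, the theorem is derived from an estimate for the distance between one row and the span of the others. Write $H_j=\operatorname{span}\{R_i:i\ne j\}$, and let $\mathcal L(X,\varepsilon)=\sup_{z\in\R}\PP(|X-z|\le\varepsilon)$ be the L\'evy concentration function.

\begin{theorem}[{cf.\ \cite[Theorem 1.2]{Yu}}]\label{thm:distance}
There is an absolute constant $c>0$ with the following property. Let $n$ be even and sufficiently large, and let $v_j\perp H_j$ be a unit vector determined by the rows $R_i$, $i\neq j$. Then for every $\varepsilon\ge0$,
\[
\PP\bigl(\dist(R_j,H_j)\le\varepsilon\bigr)\le\mathcal L(\langle R_j,v_j\rangle,\varepsilon)\le10^4\varepsilon+e^{-cn}.
\]
\end{theorem}

We fix the following parameters, which are not optimized:
\begin{equation}\label{eq:parameters}
\gamma=10^{-2},\qquad r=10^{-4}\sqrt n,\qquad\alpha=10^{-6}r,\qquad T=e^{\gamma^2\alpha^2}=\exp(10^{-24}n).
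\end{equation}
From now on $n$ is so large that $\alpha\ge1$. The proof is built on two notions.

\begin{definition}\label{def:null}
Let $B$ be a matrix with $n$ columns. A vector $x\in\R^n$ is \emph{almost null} for $B$ if
\[
\|Bx\|_2<\frac{\sqrt n}{4}\min(\|x\|_2,\alpha).
\]
The inequality is strict, so the zero vector is never almost null.
\end{definition}

\begin{definition}\label{def:unstructured}
A non-zero vector $x\in\R^n$ is \emph{unstructured} if
\[
\dist(sx,\Z^n)\ge\gamma\min(\|sx\|_2,\alpha)\qquad\text{whenever }|s|<1/2 .
\]
\end{definition}

In the notation of \cite{RV09}, the second condition reads $\operatorname{LCD}_{\gamma\alpha,\gamma}(x)\ge1/2$. It makes no reference to a matrix, and an integer vector may well satisfy it. This ordinary LCD condition already gives anti-concentration for the rows of $M_n$.

\begin{theorem}\label{thm:smallball}
Let $n$ be even with $\alpha\ge1$, and let $B$ consist of $m\ge1$ specified rows of $M_n$. For every fixed unstructured vector $x$ with $\|x\|_2\le T$ and every $z\in\R^m$,
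\[
\PP\bigl(\|Bx-z\|_2\le\alpha\sqrt m\bigr)\le\Bigl(\frac{10^4\alpha}{\|x\|_2}\Bigr)^m .
\]
\end{theorem}

The two notions are linked by a deterministic fact, Lemma~\ref{lem:rounding}. For a matrix of norm at most $8\sqrt n$, an almost null vector of length at least $2\alpha$ is unstructured unless some shorter \emph{integer} vector is almost null. We apply this three times.
\begin{enumerate}
\item Applied to a shortest almost null integer vector, it restricts the union bound to vectors covered by Theorem~\ref{thm:smallball}. This excludes almost null integer vectors up to length $T$.
\item Applied to multiples of $v_j$, it then gives Theorem~\ref{thm:distance}.
\item Applied to a multiple of a left singular vector, it shows that this vector has many large coordinates, which gives Theorem~\ref{thm:main}.
\end{enumerate}

\begin{remark}
The reduction to distances, the LCD, and the balance between the number of lattice points and a small ball probability are due to Rudelson and Vershynin \cite{RV08,RV09}. Passing to integer vectors goes back to \cite{TV}. The closest precedent is \cite[Proposition 4.3]{Jain}, where small LCD leads to an integer vector satisfying an inequality like the one in Definition~\ref{def:null}. Jain excludes such vectors by the counting theorem of \cite{FJLS}, and gets an error term $\exp(-n^c)$. What we add is the choice of a shortest such vector, which we have not seen in this context, and the use of one lemma for all three steps. With Theorem~\ref{thm:smallball} alone one could try to rerun the argument of \cite{RV08,RV09}, but that would still require compressible vectors, a lower bound for the LCD of incompressible vectors, and nets for the level sets of the LCD.
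\end{remark}

\subsection{Notation}
The length of a vector is its Euclidean norm $\|\cdot\|_2$, and $\dist$ is Euclidean distance. We write $\Sph$ for the unit sphere, $\|B\|$ for the operator norm, and $|J|$ for the size of a finite set. The matrix with rows $R_1,\dots,R_{n-1}$ is denoted by $M_n'$. Note that $\|M_n'\|\le\|M_n\|=\|M_n^\top\|$.

\subsection{Organization}
Section~\ref{sec:prelim} contains three standard estimates, with proofs. Theorems~\ref{thm:smallball}, \ref{thm:distance} and~\ref{thm:main} are proved in Sections~\ref{sec:anti}, \ref{sec:distance} and~\ref{sec:main}, respectively.

\section{Preliminaries}\label{sec:prelim}

We begin with the usual net argument for the operator norm.

\begin{lemma}\label{lem:norm}
$\PP(\|M_n\|>8\sqrt n)\le e^{-n}$.
\end{lemma}

\begin{proof}
The sphere has a $\frac14$-net $\mathcal N$ of size at most $9^n$ \cite[Corollary 4.2.13]{Vershynin}. Moving unit vectors $x,y$ to their nearest points of $\mathcal N$ changes $\langle M_nx,y\rangle$ by at most $\|M_n\|/2$, so $\|M_n\|\le2\max_{x,y\in\mathcal N}\langle M_nx,y\rangle$. Given $Q_n$, each $\langle M_nx,y\rangle$ is a combination of independent signs whose squared coefficients sum to at most $1$. By Hoeffding's inequality \cite[Theorem 2.2.2]{Vershynin}, such a sum exceeds $t>0$ with probability at most $e^{-t^2/2}$. Taking $t=4\sqrt n$ gives the bound $81^ne^{-8n}\le e^{-n}$.
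\end{proof}

The next lemma treats a fixed vector, for multiplication on either side.

\begin{lemma}\label{lem:fixed}
Let $B$ be $M_n'$ or $M_n^\top$. For every $x\in\Sph$,
\[
\PP\bigl(\|Bx\|_2\le\sqrt n/4\bigr)\le2e^{-n/16}.
\]
\end{lemma}

\begin{proof}
Let $Y$ be a combination of independent signs with variance $w\le1$. Expanding the fourth power gives $\EE Y^4\le3w^2$. Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$,
\begin{equation}\label{eq:laplace}
\EE e^{-Y^2/3}\le1-w/3+w^2/6\le1-w/6 .
\end{equation}
Given $Q_n$, every coordinate of $Bx$ is such a variable.

For $B=M_n'$, the conditional variance $\sum_jQ_n(i,j)x_j^2$ of the $i$-th coordinate has mean $1/2$. Averaging \eqref{eq:laplace} and using the independence of the rows, we get $\EE e^{-\|Bx\|_2^2/3}\le(11/12)^{n-1}$.

For $B=M_n^\top$, the coordinates are independent given $Q_n$, and their conditional variances $w_j=\sum_iQ_n(i,j)x_i^2$ always sum to $n/2$. Hence $\EE e^{-\|Bx\|_2^2/3}\le\EE\prod_je^{-w_j/6}=e^{-n/12}$.

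In both cases Markov's inequality bounds the probability by $e^{n/48}e^{-(n-1)/12}\le2e^{-n/16}$.
\end{proof}

Finally, let $N(\rho)$ be the number of points of $\Z^n$ of length at most $\rho$.

\begin{lemma}\label{lem:count}
We have $N(r)\le e^{n/32}$, and $N(k\sqrt n)\le(9k)^n$ for every $k\ge1$.
\end{lemma}

\begin{proof}
For $t>0$, comparison with an integral gives $\sum_{\ell\in\Z}e^{-\ell^2/t^2}\le1+\sqrt\pi\,t\le1+2t$. Therefore
\[
N(u\sqrt n)\le\sum_{p\in\Z^n}e^{(u^2n-\|p\|_2^2)/t^2}\le\bigl(e^{u^2/t^2}(1+2t)\bigr)^n .
\]
Take $u=10^{-4}$, $t=10^{-2}$ for the first bound, and $u=t=k$ for the second.
\end{proof}

\section{Anti-concentration for signed combinatorial sums}\label{sec:anti}

Let $R$ be a row of $M_n$. Its characteristic function obeys the same kind of bound as that of a vector of independent signs. To see this we sample its support through a random pairing, a device used for $Q_n$ in \cite{FJLS}.

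\begin{lemma}\label{lem:fourier}
For every $y\in\R^n$,
\[
\bigl|\EE e^{\mathrm i\pi\langle R,y\rangle}\bigr|\le\exp\bigl(-2\dist(y,\Z^n)^2\bigr).
\]
\end{lemma}

\begin{proof}
Let $S$ be the support of $R$, and put $a_j=|\cos\pi y_j|$. Averaging over the signs first, we bound the left side by $\EE\prod_{j\in S}a_j$. Split $\{1,\dots,n\}$ into pairs uniformly at random, and choose one index from each pair by independent fair coins. By symmetry, the chosen set has the law of $S$. Given the pairing, the expectation of the product is
\[
\prod_{\text{pairs }\{j,k\}}\frac{a_j+a_k}2\le\exp\Bigl(-\frac12\sum_{j=1}^n(1-a_j)\Bigr),
\]
because $t\le e^{t-1}$. Finally, $1-a_j\ge4\dist(y_j,\Z)^2$, since $1-\cos\pi t=2\sin^2(\pi t/2)\ge4t^2$ for $|t|\le1/2$.
\end{proof}

The passage to small balls is the Fourier method of Esseen and Hal\'asz \cite{Halasz}; compare \cite{FS} and \cite[Section 3]{RV09}. We use a Gaussian kernel, so that the estimate multiplies over the rows as in \cite[Lemma 2.2]{RV08}.

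\begin{proof}[Proof of Theorem \ref{thm:smallball}]
Fix $\zeta\in\R$, put $W=(\langle R,x\rangle-\zeta)/\alpha$, and let $g$ be an independent standard Gaussian variable. By Lemma~\ref{lem:fourier},
\[
\EE e^{-\pi^2W^2/2}=\EE e^{\mathrm i\pi gW}\le\EE\exp\bigl(-2\dist(gx/\alpha,\Z^n)^2\bigr).
\]
When $|g|<\alpha/2$, Definition~\ref{def:unstructured} applies with $s=g/\alpha$. So the right side is at most
\[
\EE e^{-2\gamma^2g^2\|x\|_2^2/\alpha^2}+e^{-2\gamma^2\alpha^2}+\PP(|g|\ge\alpha/2)
\le\frac{\alpha}{2\gamma\|x\|_2}+\frac3T\le\frac{53\alpha}{\|x\|_2}.
\]
The first step uses $\EE e^{-bg^2}=(1+2b)^{-1/2}$ and $\PP(|g|\ge\alpha/2)\le2e^{-\alpha^2/8}$. The second uses $\|x\|_2\le T$ and $\alpha\ge1$. By Markov's inequality and the independence of the rows,
\[
\PP\bigl(\|Bx-z\|_2\le\alpha\sqrt m\bigr)
\le e^{\pi^2m/2}\,\EE\exp\Bigl(-\frac{\pi^2\|Bx-z\|_2^2}{2\alpha^2}\Bigr)
\le\Bigl(\frac{53e^{\pi^2/2}\alpha}{\|x\|_2}\Bigr)^m ,
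\]
and $53e^{\pi^2/2}<10^4$.
\end{proof}

\section{Proof of Theorem \ref{thm:distance}}\label{sec:distance}

\subsection{Almost null vectors and arithmetic structure}

If a small multiple of an almost null vector lies close to the lattice, then rounding it produces a shorter almost null vector. The following lemma makes this precise.

\begin{lemma}\label{lem:rounding}
Let $B$ be a matrix with $n$ columns and $\|B\|\le8\sqrt n$. Suppose that $x$ is almost null for $B$, that $\|x\|_2\ge2\alpha$, and that no integer vector strictly shorter than $x$ is almost null for $B$. Then $x$ is unstructured.
\end{lemma}

\begin{proof}
The function
\[
f(y)=\min(\|y\|_2,\alpha)-\frac4{\sqrt n}\|By\|_2
\]
is $33$-Lipschitz, and it is positive exactly at the almost null vectors. Let $|s|<1/2$, and let $q$ be a point of $\Z^n$ nearest to $sx$. Since $0\in\Z^n$, we have $\|q-sx\|_2\le\|sx\|_2$, so $\|q\|_2\le2\|sx\|_2<\|x\|_2$. Hence $f(q)\le0$. As $x$ is almost null, $4\|Bx\|_2/\sqrt n<\alpha$, and so
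\[
33\dist(sx,\Z^n)\ge f(sx)\ge\min(\|sx\|_2,\alpha)-|s|\alpha\ge\tfrac12\min(\|sx\|_2,\alpha).
\]
The last step holds because $|s|\alpha\le\|sx\|_2/2$ and $|s|\alpha\le\alpha/2$. It remains to note that $1/66\ge\gamma$.
\end{proof}

\subsection{Invertibility on integer vectors}

Integer vectors of length at most $r$ are few enough for a direct union bound.

\begin{proposition}\label{prop:short}
Let $\mathcal E$ be the event that $\|M_n\|\le8\sqrt n$ and neither $M_n'$ nor $M_n^\top$ has an almost null integer vector of length at most $r$. Then $\PP(\mathcal E^c)\le5e^{-n/32}$.
\end{proposition}

\begin{proof}
If $p$ is almost null for $B$, then $p\ne0$ and $\|Bp\|_2<\sqrt n\,\|p\|_2/4$. Lemmas~\ref{lem:norm}, \ref{lem:fixed} and~\ref{lem:count} therefore give $\PP(\mathcal E^c)\le e^{-n}+2\cdot e^{n/32}\cdot2e^{-n/16}$.
\end{proof}

Taking a shortest counterexample extends the range from $r$ to $T$.

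\begin{proposition}\label{prop:long}
Let $\mathcal G$ be the event that $\|M_n'\|\le8\sqrt n$ and $M_n'$ has no almost null integer vector of length at most $T$. Then $\PP(\mathcal G^c)\le6e^{-n/32}$.
\end{proposition}

\begin{proof}
Consider the deterministic set
\[
\mathcal U=\{p\in\Z^n:\ r<\|p\|_2\le T,\ p\text{ is unstructured}\}.
\]
Suppose that $\mathcal E$ holds and $\mathcal G$ fails, and let $p$ be a shortest almost null integer vector for $M_n'$. Then $2\alpha\le r<\|p\|_2\le T$, so Lemma~\ref{lem:rounding} shows that $p\in\mathcal U$. Moreover $\|M_n'p\|_2<\alpha\sqrt n/4\le\alpha\sqrt{n-1}$. A union bound and Theorem~\ref{thm:smallball} with $m=n-1$ give
\[
\PP(\mathcal E\setminus\mathcal G)\le\sum_{p\in\mathcal U}\PP\bigl(\|M_n'p\|_2\le\alpha\sqrt{n-1}\bigr)
\le\sum_{p\in\mathcal U}\Bigl(\frac{r}{100\|p\|_2}\Bigr)^{n-1}.
\]
Group the terms by $k=\lfloor\|p\|_2/r\rfloor$, which lies between $1$ and $T$. The vectors in group $k$ have length at most $(k+1)r\le k\sqrt n$, so there are at most $(9k)^n$ of them by Lemma~\ref{lem:count}. Thus
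\[
\PP(\mathcal E\setminus\mathcal G)\le\sum_{1\le k\le T}\frac{(9k)^n}{(100k)^{n-1}}\le100\,T^2\,(0.09)^n\le e^{-n}.
\]
Adding the bound of Proposition~\ref{prop:short} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:distance}]
The first inequality holds because $\dist(R_j,H_j)\ge|\langle R_j,v_j\rangle|$. For the second we may take $j=n$, by symmetry, and $\varepsilon\le1/2$.

Suppose first that $\varepsilon\ge\alpha/T$. Condition on a value of $M_n'$ for which $\mathcal G$ holds. This fixes $v_n$ and does not change the law of $R_n$. The vector $x=\alpha v_n/\varepsilon$ satisfies $M_n'x=0$ and $2\alpha\le\|x\|_2\le T$, so it is unstructured by Lemma~\ref{lem:rounding}. For every $z\in\R$, Theorem~\ref{thm:smallball} with $m=1$ now gives
\[
\PP\bigl(|\langle R_n,v_n\rangle-z|\le\varepsilon\bigm|M_n'\bigr)
=\PP\bigl(|\langle R_n,x\rangle-\alpha z/\varepsilon|\le\alpha\bigm|M_n'\bigr)\le10^4\varepsilon .
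\]
For smaller $\varepsilon$ we use the bound at $\alpha/T$. By Proposition~\ref{prop:long}, in either case
\[
\mathcal L(\langle R_n,v_n\rangle,\varepsilon)\le10^4\varepsilon+10^4\alpha/T+6e^{-n/32}.
\]
By \eqref{eq:parameters}, the last two terms sum to at most $\exp(-10^{-25}n)$ for large $n$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Lemma~\ref{lem:rounding} also shows that a near dependence among the rows must involve many of them.

\begin{lemma}\label{lem:spread}
On the event $\mathcal E$, every $u\in\Sph$ with $\|M_n^\top u\|_2\le1$ has at least $10^{-24}n$ coordinates with $|u_j|\ge\gamma/(2\sqrt n)$.
\end{lemma}

\begin{proof}
The vector $x=4\alpha u$ is almost null for $M_n^\top$, since $\|M_n^\top x\|_2\le4\alpha<\alpha\sqrt n/4$. Its length lies between $2\alpha$ and $r$, so it is unstructured by Lemma~\ref{lem:rounding}. Let $J$ be the set of coordinates in the statement. Taking $s=1/4$ in Definition~\ref{def:unstructured}, we find
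\[
\gamma^2\alpha^2\le\dist(\alpha u,\Z^n)^2\le\sum_{j=1}^n\min\Bigl(\frac14,\alpha^2u_j^2\Bigr)\le\frac{|J|}4+\frac{\gamma^2\alpha^2}4 .
\]
Hence $|J|\ge\gamma^2\alpha^2=10^{-24}n$.
\end{proof}

We finish with the averaging argument of \cite[Lemma 3.5]{RV08}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $\varepsilon\le1$. Suppose that $\mathcal E$ holds and $s_n(M_n)\le\varepsilon n^{-1/2}$. Since $s_n(M_n^\top)=s_n(M_n)$, some $u\in\Sph$ satisfies $\|M_n^\top u\|_2\le\varepsilon n^{-1/2}$. For every $j$,
\[
|u_j|\dist(R_j,H_j)\le\Bigl\|\sum_{i=1}^nu_iR_i\Bigr\|_2\le\varepsilon n^{-1/2}.
\]
By Lemma~\ref{lem:spread}, at least $10^{-24}n$ indices $j$ therefore satisfy $\dist(R_j,H_j)\le2\varepsilon/\gamma=200\varepsilon$. Apply Markov's inequality to the number of such indices, and then Proposition~\ref{prop:short} and Theorem~\ref{thm:distance}:
\begin{align*}
\PP\bigl(s_n(M_n)\le\varepsilon n^{-1/2}\bigr)
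&\le\PP(\mathcal E^c)+\frac{10^{24}}n\sum_{j=1}^n\PP\bigl(\dist(R_j,H_j)\le200\varepsilon\bigr)\\
&\le5e^{-n/32}+10^{24}\bigl(2\cdot10^6\varepsilon+e^{-cn}\bigr).
\end{align*}
For large $n$ this is the required bound, with $C=2\cdot10^{30}$ and a smaller absolute constant $c>0$.
\end{proof}

\end{document}
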